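# Sure Objectives and Exact Probabilities without Randomization: Decidability for Fair Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategies, with unrestricted memory, that must meet sure objectives and several probability thresholds in a finite Markov decision process (MDP). We prove three results. (a) On the infinite $b$-ary tree with the uniform measure, it is decidable whether a monadic second-order (MSO) formula has a model in which the probabilities of given MSO-definable sets of branches satisfy given rational linear constraints. These constraints occur at the top level only. (b) Hence deterministic achievability of any Boolean combination of sure and threshold $\omega$-regular objectives is decidable for MDPs whose nonzero probabilities are powers of $1/b$, for one integer $b$. (c) For every other set of rational distributions, such as a single biased coin, the problem is undecidable, already for sure termination and six sink reachability thresholds. We give no complexity bound for (a) or (b).

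## 1 Introduction

A controller for a Markov decision process is often asked for two kinds of guarantee. A *sure* objective must hold on every execution, including those of probability zero. A *threshold* objective must hold with a prescribed probability. Berthon, Katoen and Winkler [1] combine one sure parity objective with several thresholds for reaching sinks, as a step towards general combinations of the two kinds.

Their solution, like the one without sure objectives [2], lets the controller randomize. This makes the set of achievable probability vectors convex. A deterministic controller cannot mix strategies in this way, and neither can a model of a logical formula. Achievability then depends on arithmetic as well as geometry.

**Running example.** Before each toss of a fair coin, a player names one of two prizes. Heads ends the game with that prize, and tails continues it. Instead of tossing, she may leave with either prize. Suppose that the game must surely end. By randomizing, she can obtain the prizes with probabilities $(1/3,2/3)$. A deterministic strategy spells out a finite binary expansion, so it achieves only dyadic probabilities. If the sure objective also permits infinite plays that name both prizes infinitely often, then $(1/3,2/3)$ becomes achievable again.

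Only one branch of this game involves choices, so a word automaton can analyze it. In general, unboundedly many branches contribute to the same probabilities, with carries between them, and each branch must satisfy the sure objective.

**This paper.** We ask for which transition probabilities one can decide the existence of a deterministic strategy for a combination of sure and threshold objectives. Table 1 places the answer among earlier results.

| Sure objective | Probabilistic objectives | Strategies | Probabilities | Result |
|---|---|---|---|---|
| none | $n$ sink reachability | randomized | rational | PTIME [2] |
| parity | $n$ sink reachability | randomized | rational | EXPTIME [1] |
| none | $n$ reachability | deterministic, memoryless | rational | NP-complete [3] |
| parity | one almost-sure parity | deterministic | rational | decidable [4,5,6] |
| **$\omega$-regular** | **$n$ $\omega$-regular** | **deterministic** | **powers of $1/b$** | **decidable (Cor. 1)** |
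| **termination** | **six sink reachability** | **deterministic** | **any other set of rational distributions** | **undecidable (Thm. 4)** |

*Table 1. Earlier results and, in bold, those of this paper.*

**Contributions.** (a) Our main result extends Rabin's tree theorem [7] by exact probability constraints (Theorem 3). We decide sentences
$$\exists \bar X\ \Big(\Phi(\bar X)\ \wedge\ \big(\mu\{\pi:\Psi_i(\bar X,\pi)\}\big)_{i\le n}\in\Theta\Big). \tag{1}$$
Here $\Phi$ and the $\Psi_i$ are MSO formulas over the $b$-ary tree, $\pi$ ranges over branches, $\mu$ is the uniform measure, and $\Theta$ is a Boolean combination of rational linear inequalities.

(b) The decidability result for MDPs follows (Corollary 1). It permits end components, targets that are not sinks, and any mixture of strict and non-strict thresholds.

(c) The restriction to powers of $1/b$ is the exact boundary of decidability (Theorem 4). In particular, (1) is decidable for the fair coin and undecidable for every biased rational coin.

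**Related work.** Sure parity with one parity threshold is solved in [4], and Boolean combinations of sure and qualitative objectives in [8]. Recent work treats stochastic games [6] and probabilistic timed automata [9]. Deterministic multi-objective achievability is undecidable for two-player stochastic games [10]. Related questions for MDPs meet the target discounted-sum problem [11,12,13]. For words and discount factor $1/b$, finite automata solve that problem. Theorem 2 solves its analogue for parity tree automata.

On the logical side, emptiness is decidable for tree automata combining all-branch, probability-zero and positive-probability conditions [14]. Unrestricted nesting of an almost-all-branches quantifier makes MSO undecidable [15], so some restriction on the position of the constraints in (1) is necessary. The form of (1) resembles the decidable cardinality constraints of Klaedtke and Rueß [16].

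We borrow several ideas. Section 4 computes an upward-closed set in the manner of Valk and Jantzen [17], and searches for Presburger invariants as Leroux does [18]. Lemma 2 uses the rounds of growing length from [4], and an elementary case of the fact that sums of self-similar sets have interior [19]. Section 6 checks odd and even computation steps separately, following Hartmanis [20].

## 2 Preliminaries

We include $0$ in $\mathbb N$, write $\mathbf e_s$ for a unit vector, and write $\operatorname{ri}P$ for the relative interior of $P$. The *direction space* of $P$ is the span of $P-P$. Fix an integer $b\ge2$ and put $\mathbb D=\mathbb Z[1/b]$.

### 2.1 MDPs, Strategies, and Objectives

MDPs are finite. A *deterministic strategy* maps each finite sequence of states to an enabled action. It satisfies $\mathtt S(\Omega)$ if all its paths lie in $\Omega$. It satisfies $\mathtt{Pr}_{\sim p}(\Omega)$ if $\Omega$ has probability $\sim p$, where $p$ is rational and ${\sim}\in\{>,\ge\}$. A parity objective requires the largest priority seen infinitely often to be even.

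### 2.2 Grammars, Flows, and Labels

A *grammar* has a finite set $Q$ of *types*, each with a priority, a finite set $\Delta$ of *rules*, and a *limit payoff* $f:2^Q\to\mathbb Q^n$. A rule $e$ has a head type, a list of at most $b$ child types, and an output $u_e\in\mathbb Q^n$. A rule with $b$ children is *full*. Full rules have output $0$.

In a *tree*, each node carries a rule, has its head as type, and has the listed children. A *context* is a tree with typed holes. A *forest* is a finite family of trees. Its roots lie on level $0$, and its *root vector* counts their types. A forest is *accepted* if all its infinite branches satisfy the parity condition. It is *regular* if it has finitely many distinct subtrees.

A node $v$ on level $|v|$ has *weight* $b^{-|v|}$. Viewing a tree $T$ as part of the full $b$-ary tree, define
$$\operatorname{val}(T)=\sum_v b^{-|v|}u_{e(v)}+\int f(\inf\pi)\,d\mu(\pi).$$
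The integral is over the infinite branches of $T$, and $\inf\pi$ is the set of types recurring on $\pi$. The sum converges because nodes with non-full rules have total weight at most $b$. Values add over forests, and holes count as $0$.

For $y\in\mathbb R^\Delta$, let $\operatorname{out}(y)$ and $\operatorname{in}(y)$ in $\mathbb R^Q$ count heads and children, with rule $e$ counted $y_e$ times. Put $u(y)=\sum_e y_eu_e$. A vector $y\ge0$ is a *flow from $c$* if
$$\operatorname{out}(y)=c+\operatorname{in}(y)/b.$$
The vector $\operatorname{flow}(F)$ gives the total weight of each rule in a forest $F$. When finite, it is a flow from the root vector.

The *types of* a rule set $R$ are its heads. The set is *closed* if all its child types are among them. A *walk* is a sequence of rules, each with a chosen child whose type is the head of the next rule. The other children are *side children*. An *end component* is a nonempty, closed, strongly connected set of full rules.

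A grammar without end components is *stopping*. In such a grammar, every tree has a non-full rule within $|Q|$ levels. The total weight of level $t$ therefore decays geometrically, flows of trees are uniformly bounded, and $\operatorname{val}(F)=u(\operatorname{flow}(F))$.

The *label* of a node $v$ is the triple $\lambda=(q,R,\mathcal E)$ consisting of its type, the rules in its subtree $T_v$, and the sets that equal $\inf\pi$ with positive probability in $T_v$. The node is *settled* if its label recurs infinitely often on some branch from it.

For such a triple, let $\mathcal T(s,\lambda)$ be the set of accepted trees over $R$ with root type $s$ in which almost every infinite branch has $\inf\pi\in\mathcal E$. Let $P(\lambda)$ be the set of vectors $u(y)+\sum_{s\in E\in\mathcal E}z_{s,E}f(E)$, where $y,z\ge0$, $y$ is supported on $R$, and
$$\operatorname{out}(y)+\textstyle\sum_{s\in E\in\mathcal E} z_{s,E}\,\mathbf e_s=\mathbf e_q+\operatorname{in}(y)/b .$$
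Summing these equations bounds $z$ and the non-full coordinates of $y$. Hence $P(\lambda)$ is a computable rational polytope.

**Definition 1.** A triple $\lambda=(q,R,\mathcal E)$ is *viable* if:

- $R$ is closed, and its types include $q$ and are reachable from $q$ in $R$;
- each $E\in\mathcal E$ is the type set of an end component in $R$ and has even maximal priority;
- $\mathcal T(s,\lambda)\neq\emptyset$ for every type $s$ of $R$.

A viable triple is *absorbing* if $R$ has a nonempty closed walk from $q$, with even maximal priority, such that each rule of $R$ lies on the walk or has its head reachable in $R$ from a side child of the walk.

### 2.3 Existing Results

**Theorem 1 (Known results).**

1. MSO formulas translate effectively to and from nondeterministic parity tree automata. On words, they translate to nondeterministic Büchi and deterministic parity automata. Parity games have positional winning strategies [7,21].
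2. On almost every infinite branch of a tree, the recurring rules form an end component. In an end component, a deterministic strategy can visit all types almost surely, and there is a strictly positive integer flow from $0$. Vertices of flow polyhedra come from positional strategies [22,23].
3. It is decidable whether an MDP has a deterministic strategy satisfying one parity objective surely and another almost surely [4,5,6].
4. The sets of real vectors whose base-$b$ expansions are recognized by Büchi automata include those given by rational linear inequalities. They are effectively closed under Boolean operations and projection [24].

By items 1 and 3, viability is decidable. Being absorbing is then a finite graph condition. We also use Dickson's lemma, Gordan's lemma, Parikh's theorem, and decidability of Presburger arithmetic.

## 3 Rearranging Accepted Forests

We need two ways to change the value of a forest exactly while keeping every branch accepted. The first inserts an integer flow.

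**Lemma 1.** *Let $F$ be an accepted forest with root vector $c$. Let $c^*\in\mathbb N^Q$ and $B\in\mathbb N^\Delta$ satisfy $\operatorname{out}(B)=c^*-c+\operatorname{in}(B)/b$. Suppose that the head of every rule in the support of $B$ occurs in $F$. Then some accepted forest $F^*$ has root vector $c^*$, flow $\operatorname{flow}(F)+B$, and value $\operatorname{val}(F)+u(B)$.*

*The same types occur in $F$ and $F^*$, and the same types occur infinitely often. If $F$ is finite or regular, so is $F^*$.*

The second shows that many trees with an absorbing label can together attain any value near an interior point.

**Lemma 2.**

1. *The label $\lambda$ of a node $v$ in an accepted tree is viable, and $\operatorname{val}(T_v)\in\operatorname{ri}P(\lambda)$. If $v$ is settled, then $\lambda$ is absorbing.*
2. *Let $\lambda=(q,R,\mathcal E)$ be absorbing, let $o\in\operatorname{ri}P(\lambda)$, and let $z$ lie in the direction space of $P(\lambda)$. For all large $N$, some forest of $N$ trees from $\mathcal T(q,\lambda)$ has value $No+z$ and contains every type of $R$ infinitely often. If the grammar is stopping and $o,z$ are rational, the forest can be chosen regular.*

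### 3.1 Proof of Lemma 1

Cut $F$ at its roots and, for each type that occurs in $F$ but not at a root, at one node of that type. Call the resulting contexts *pieces*. An *item* is a piece or a rule in the support of $B$. A piece has as *budget* the weight of its root in $F$, and a rule $e$ has budget $B_e$. Let $H(i,s)$ be the weight of the holes of type $s$ in item $i$, relative to its root.

Start with holes on level $0$ given by $c^*$. Write $D_i$ for the remaining budgets and $o_s$ for the total weight of unfilled holes of type $s$. By hypothesis, initially
$$\sum_{i\text{ with root type }s}D_i=o_s+\sum_iD_iH(i,s). \tag{2}$$
Fill the holes in order of level. A hole of type $s$ and weight $w$ receives an item with root type $s$ and positive budget, preferring rules to pieces. Subtract $w$ from that budget. This preserves (2), and (2) guarantees that an item is available.

No budget becomes negative. If the chosen budget was initially an integer, it is a positive multiple of $w$. Otherwise the item is the only piece of type $s$, and all rules with head $s$ are exhausted. Its budget is then at least $w$ by (2).

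Every hole is eventually filled, and the total budget is finite. So in the limit, (2) holds with $o=0$. Summing over $s$ shows that an item with $D_i>0$ has holes of total weight $1$.

Suppose that some piece has positive limit budget, and take one whose root is deepest in $F$. It has a hole, say of type $s$. By (2), some item of type $s$ has positive limit budget. Since rules are preferred, so does the unique piece of type $s$. That piece lies deeper, a contradiction.

Thus every piece is used, and so all rules are exhausted after finitely many steps. From then on each hole of a piece receives a deeper piece, so the process stops, with all budgets spent. This gives the stated flow and value. The result consists of finitely many items, so each of its infinite branches shares a suffix with a branch of $F$. The remaining claims follow. ∎

### 3.2 Proof of Lemma 2

Let $\lambda=(q,R,\mathcal E)$ be viable. Every type of $R$ can reach a non-full rule or a member of $\mathcal E$, so each $P(s,R,\mathcal E)$ is nonempty. For a linear functional $\varphi$, let $g(s)$ be its maximum on this polytope. Then
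$$g(\operatorname{head}e)\ge\varphi(u_e)+\frac1b\sum_{s\text{ child of }e}g(s)\quad(e\in R),\qquad g(s)\ge\varphi(f(E))\quad(s\in E\in\mathcal E). \tag{3}$$
If any function $g$ satisfies all of (3) with equality, the flow equations show that $\varphi$ is constant on $P(\lambda)$.

Summing (3) over the levels of a tree $T\in\mathcal T(q,\lambda)$ and applying Fatou's lemma gives $\varphi(\operatorname{val}T)\le g(q)$. Hence $\operatorname{val}(T)\in P(\lambda)$.

*Part 1.* Viability follows from Theorem 1(2). Suppose that $T$ has label exactly $\lambda$ and $\varphi(\operatorname{val}T)=g(q)$. Then all rule inequalities in (3) are tight. So $g$ is constant on each end component. Each $E\in\mathcal E$ has positive probability, so the other inequalities are tight too. Thus $\varphi$ is constant on $P(\lambda)$, which proves the claim about the relative interior.

If $v$ is settled, take a late segment of the witnessing branch between two nodes labelled $\lambda$. If it is long enough, its maximal priority is even, and every rule of $R$ occurs on it or in one of its side trees. It is the walk required by Definition 1.

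*Part 2.* We first show that the convex hull of $\operatorname{val}(\mathcal T(q,\lambda))$ is dense in $P(\lambda)$. For $s\in E\in\mathcal E$, play inside the end component in rounds, each of which tries to visit all of $E$. After a failed round, switch to a tree in $\mathcal T(\cdot,\lambda)$. The resulting tree lies in $\mathcal T(s,\lambda)$. With sufficiently long rounds, its value is arbitrarily close to $f(E)$. To approximate a vertex of $P(\lambda)$, follow its positional strategy for many levels, use these trees where it stops, and finish elsewhere with trees from $\mathcal T(\cdot,\lambda)$.

A *loop* is a context over $R$ with root type $q$ and one hole, of type $q$ and positive depth. The path to the hole must have even maximal priority, and the side trees must lie in $\mathcal T(\cdot,\lambda)$. Every infinite concatenation of loops lies in $\mathcal T(q,\lambda)$. We claim that the values $\operatorname{val}(C^\omega)$ of loops $C$ affinely span $P(\lambda)$.

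Suppose that $\varphi$ has the constant value $\gamma$ on them. A context with one hole acts on the $\varphi$-value placed in the hole by an injective affine map, and every loop fixes $\gamma$. Let $C$ be a loop along the walk of Definition 1. Let $S$ be the set of types reachable from the side children of that walk.

For $s\in S$, some loop has a node of type $s$ in a side tree. Any member of $\mathcal T(s,\lambda)$ can be substituted there. So $\varphi\circ\operatorname{val}$ has a constant value $g(s)$ on $\mathcal T(s,\lambda)$. Each $E\in\mathcal E$ lies in $S$, because full rules have side children. The approximating trees above then give $g(s)=\varphi(f(E))$ for $s\in E$.

For a type on the walk, define $g$ as the $\varphi$-value of the corresponding subtree of $C^\omega$. This agrees with the previous definition on $S$. It is also independent of the position chosen. Indeed, if $C=C_1C_2C_3$ and $C_2$ starts and ends with the same type, then $CC_1C_3$ is a loop. Hence $C_2C_3$ and $C_3$ map $\gamma$ to the same number. Now $g$ satisfies all of (3) with equality, so $\varphi$ is constant on $P(\lambda)$. This proves the claim.

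By taking powers, choose loops $C_0,\dots,C_k$ with a common hole depth $l$ such that the vectors $\operatorname{val}(C_i)-\operatorname{val}(C_0)$, $i\ge1$, form a basis of the direction space. Consider a group of $N_0=(k+1)b^l$ infinite concatenations of these loops. At stage $j$, let $d_{ij}<b^l$ of them use $C_i$ for each $i\ge1$, and let the rest use $C_0$. Their total value is a constant plus
$$\sum_{i=1}^k\Big(\sum_{j\ge0}d_{ij}b^{-jl}\Big)\big(\operatorname{val}(C_i)-\operatorname{val}(C_0)\big).$$
The values of such groups therefore cover a nonempty relatively open subset $O$ of $N_0P(\lambda)$.

By density, for small $\varepsilon>0$ we can write $o=\varepsilon o'/N_0+\sum_j\alpha_j\operatorname{val}(T_j)$ as a convex combination, with $o'\in O$ and $T_j\in\mathcal T(q,\lambda)$. Take $\lfloor\varepsilon N/N_0\rfloor-1$ groups and $\lfloor\alpha_jN\rfloor$ copies of each $T_j$. For the remaining roots, use a concatenation of loops containing every type of $R$ infinitely often.

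If every group has value $o'$, the difference from $No+z$ lies in the direction space and is bounded independently of $N$. For large $N$, it can be divided among the groups without leaving $O$.

In a stopping grammar, an accepted tree is approximated by cutting it at a deep level and continuing with a positional winning strategy. So all side trees and all $T_j$ can be chosen regular. Rational data then give ultimately periodic digits $d_{ij}$, and the forest is regular. ∎

## 4 Sure Parity and Exact Values in Stopping Grammars

**Theorem 2.** *Given a stopping grammar, $c\in\mathbb N^Q$ and $r\in\mathbb Q^n$, it is decidable whether some accepted forest has root vector $c$ and value $r$.*

**Example 1.** Let $b=2$. Consider one type of odd priority that may wait, with one child and output $0$, or stop, with output $1$. With $k$ roots, the accepted values are the sums of exactly $k$ numbers $2^{-t}$. Each binary digit $1$ needs a branch, so branches are a resource that must be counted. Surplus branches do no harm, since $2^{-t}=2^{-t-1}+2^{-t-1}$.

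We will split a solution into a part of bounded width, read by a word automaton, and a part that only needs counting of this kind.

### 4.1 Configurations

Scale the outputs and the target to integers. A *configuration* is a pair $x=(c,r)\in\mathbb N^Q\times\mathbb Z^n$. A forest *realizes* $x$ if it has root vector $c$ and value $r$. Let $\mathit{Win}$ be the set of configurations realized by accepted forests. Removing the top level of a forest corresponds to a *step*
$$(c,r)\to\big(\operatorname{in}(m),\,b(r-u(m))\big),\qquad m\in\mathbb N^\Delta,\quad\operatorname{out}(m)=c.$$
Steps are Presburger-definable and can be added to one another.

For $\Sigma\subseteq Q$, restrict to the rules that mention only types in $\Sigma$. Let $C_\Sigma$ be the cone of pairs $(c,u(y))$, where $y$ is a flow from some $c\ge0$. It is rational and polyhedral. Let $L_\Sigma$ be its set of integer points, and let $M_\Sigma\subseteq L_\Sigma$ consist of those arising from integer flows. By Gordan's lemma, we can compute $\kappa\ge1$ with $\kappa L_\Sigma\subseteq M_\Sigma$.

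Write $C_\Sigma$ as the solution set of finitely many integer inequalities $\varphi\ge0$. We call these $\varphi$ its *defining functionals*. The relation $x'-x\in\kappa L_\Sigma$ means that $x'\equiv x\pmod\kappa$ and $\varphi(x')\ge\varphi(x)$ for each of them. By Dickson's lemma, it is a well-quasi-order on $L_\Sigma$.

**Lemma 3.** *The set $\mathit{Win}$ is Presburger-definable.*

*Proof.* Consider the configurations realized by accepted forests whose set of types is exactly $\Sigma$. They form a subset of $L_\Sigma$ that is closed under adding $M_\Sigma$, by Lemma 1. This subset is therefore a finite union of translates of $\kappa L_\Sigma$. ∎

This proof is not effective. Let $W_\Sigma$ be the set of configurations realized by accepted forests over $\Sigma$ in which every type of $\Sigma$ occurs infinitely often. We will compute these sets.

Fix $\Sigma$, restrict all rules and steps to it, and drop the subscripts. The set $W$ is closed under predecessors and, by Lemma 1, under adding $M$. The main work is the following lemma.

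**Lemma 4.** *Let $U\subseteq W$ be a given Presburger set closed under predecessors and under adding $M$. One can decide whether $U=W$ and, if not, find an element of $W\setminus U$.*

### 4.2 Proof of Lemma 4: Pools

Write $U$ as a finite union of sets $g+\kappa L$. Choose $K\ge1$ with $K\ge\varphi(g)$ for all these $g$ and all defining functionals $\varphi$.

In a stopping grammar, labels have $\mathcal E=\emptyset$, and we omit this component. A *pool* is a pair $p=(q,R)$ such that $R$ is closed, all its types are reachable from $q$ in $R$, and $q$ lies on a cycle of $R$. A *waiting tree* for $p$ is a tree over $R$ with root type $q$ in which one branch, the *spine*, repeats a simple cycle, and all side trees follow one positional strategy.

There are finitely many waiting trees, and their flows are rational. Choose a positive multiple $h$ of $|Q|!$ such that $\beta=b^h$ satisfies
$$(\beta-1)\operatorname{flow}(Y)\in\mathbb D^\Delta\quad\text{for every waiting tree }Y. \tag{4}$$
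A node on level $th$ is a *block node* at *time* $t$. The subtree at a block node on the spine of $Y$ is again $Y$.

Let $C_p\subseteq C$ be the cone over $\{\mathbf e_q\}\times P(p)$. For a set $J$ of pools, let $\langle J\rangle\subseteq M$ be the monoid generated by $\kappa$ times the integer points of the cones $C_p$, $p\in J$. Say that $J$ is *free at $x$* if $x+\langle J\rangle$ is disjoint from $U$. Say that $p$ is *heavy at $x$* if $\varphi(x)\ge K$ for every defining functional that does not vanish on $C_p$. We need two facts.

**(F1)** *If $J$ is free at $x$ and $p$ is heavy at $x$, then $J\cup\{p\}$ is free at $x$.*

Suppose that $x+w+\kappa v\in g+\kappa L$, with $w\in\langle J\rangle$ and $v$ an integer point of $C_p$. If $\varphi(v)=0$, then $\varphi(x+w)\ge\varphi(g)$. Otherwise $\varphi(x+w)\ge K\ge\varphi(g)$. Since also $x+w\equiv g\pmod\kappa$, we get $x+w\in U$, a contradiction.

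**(F2)** *If $J$ is free at $x$ and $x$ reaches $x'$ in $h$ steps, then $J$ is free at $x'$.*

Let $w=a(\mathbf e_q,z)$ be a generator belonging to $p\in J$, and let $Y$ be a waiting tree for $p$. The point $z_0=(1-\beta^{-1})\operatorname{val}(Y)+\beta^{-1}z$ lies in $P(p)$. For suitably divisible $N$, the configuration $Na(\mathbf e_q,z_0)$ lies in $\langle J\rangle$. Following $Y$ for $h$ steps takes it into $Nw+M\subseteq w+M$. By addition, for every $w\in\langle J\rangle$, some element of $x+\langle J\rangle$ reaches $x'+w+M$. The closure properties of $U$ now exclude $x'+w\in U$.

Assume for the moment that $U\ne W$. Choose $J$ maximal among the sets of pools that are free at some element of $W$. Let $x=(c,r)$ be such an element, and let the forest $T$ witness $x\in W$. By (F2), $J$ is free at the configuration of $T$ at every time. By (F1) and maximality, **a pool that is heavy at an element of $W$ where $J$ is free belongs to $J$.**

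**Claim A.** *Let $v$ be a block node of $T$ whose type is that of a pool $p\in J$. If the label of a block node $v'$ in $T_v$ is a pool, then this label belongs to $J$.*

*Proof.* Regard the level of $v$ as level $0$. Let $q$ be the type of $v$, let $Y$ be a waiting tree for $p$, and let $k$ be large. Add $N\ge\beta^k$ copies of $Y$, with $N$ chosen so that $N\operatorname{flow}(Y)$ is integral and $N(\mathbf e_q,\operatorname{val}Y)\in\langle J\rangle$.

Now replace $T_v$ by $Y$. In $\beta^k$ of the added trees, replace the subtree at time $k$ on the spine by $T_v$. Together, these replacements preserve the value. The nodes coming from copies of $Y$ still have total flow $N\operatorname{flow}(Y)$. At any time from $k$ on, their subtrees therefore form a forest with integer flow. The other subtrees form an accepted forest containing every type of $\Sigma$ infinitely often.

So the configurations at these times lie in $W+M\subseteq W$, and $J$ is free at them. Let $p'=(q',R')$ be the label of $v'$. At the time of the copies of $v'$, the configuration lies in
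$$\beta^k(\mathbf e_{q'},\operatorname{val}T_{v'})+C.$$
By Lemma 2(1), every defining functional that does not vanish on $C_{p'}$ is positive at $(\mathbf e_{q'},\operatorname{val}T_{v'})$. Thus $p'$ is heavy for large $k$. ∎

Call a block node *looping* if it has a proper block descendant of the same type at most $|Q|$ time units later. The label of a looping node is a pool.

**Claim B.** *There is a number $K'$, computable from the grammar and $K$, such that if $K'$ looping nodes at one time have type $q$, then $q$ is the type of a pool in $J$.*

*Proof.* Let $y$ be the flow of the forest starting at that time. A computable fraction of the looping nodes return to $q$ along the same walk. Hence the rules of some simple cycle through $q$ all have flow at least $\varepsilon K'$, for a computable $\varepsilon>0$.

At each type outside the cycle, choose a rule of largest flow. This gives a positional tree $Y$ from $q$. Each of its rules has $y$-flow at least $\varepsilon K'(b|\Delta|)^{-|Q|}$. Choose a positive integer $N$ such that $(N/K)(\mathbf e_q,\operatorname{val}Y)$ is integral for every positional $Y$. For sufficiently large $K'$, the vector $y-N\operatorname{flow}(Y)$ is still a flow from a nonnegative vector. The pool formed by $q$ and the rules of $Y$ is therefore heavy. ∎

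### 4.3 Proof of Lemma 4: Certificates

For any set $J$ of pools, fix the following objects.

- $Z$ is the set of types of viable pools in $J$.
- For $q\in Z$, $Y_q$ is a waiting tree of such a pool whose side trees are accepted. Only its spine can violate parity.
- For each absorbing $p=(q,R)\in J$, $X_p$ is a positional tree in $\mathcal T(q,p)$.
- $V$ is the sum of the direction spaces of $P(p)$ over the absorbing $p\in J$.

A *tile* is one of the trees $X_p$, or a context of depth at most $(|Q|+1)h$ whose root and holes have types in $Z$ and whose holes lie at positive times. There are finitely many tiles.

To *graft* a tile $a$ of root type $q$ at time $t$, replace a copy of $Y_q$ rooted at that time by $a$, with a copy of $Y_s$ in each hole of type $s$. This changes the value by $\beta^{-t}w_a$, where $w_a$ is a rational vector depending only on $a$.

**Decomposing $T$.** Return to the maximal $J$ and the forest $T$. Cut each branch at its first block node with type in $Z$, if any. Call the resulting holes *seeds* and the part above them the *trunk*.

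By Claims A and B, fewer than $K'|Q|$ looping nodes at any one time have types outside $Z$. Every block node of the trunk at a time $t\ge|Q|$ has such an ancestor within the previous $|Q|$ time units. So from time $|Q|$ on, the width of the trunk is bounded by a computable $K''$.

At or below a seed, every looping block node has its type in $Z$, by Claim A. Every settled block node there has an absorbing label in $J$. Cut below each seed at the block nodes with types in $Z$, stopping at the first settled block nodes. Replace each of these settled subtrees by $X_p$, where $p$ is its label. These replacements change the value by an element of $V$.

Every infinite branch meets a settled block node. By König's lemma, each seed now carries a finite tree of tiles.

Write the total weight of the occurrences of tile $a$ as $\sum_td_t(a)\beta^{-t}$, with $d_0(a)\in\mathbb N$ and $0\le d_t(a)<\beta$ for $t\ge1$. Use the terminating expansion if $a$ occurs finitely often, and the nonterminating one otherwise. Let $r_0$ be the value of the trunk with $Y_q$ in every seed of type $q$. Then
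$$r-r_0-\sum_{t,a}d_t(a)\beta^{-t}w_a\in V. \tag{5}$$

**A word automaton.** After time $|Q|$, one time unit of the trunk, with its seeds and digits, is a letter from a finite alphabet. Subtract from $r$ the contributions to (5) of trunk nodes above level $th$ and of seeds and digits up to time $t$. Multiply the result by $\beta^t$. This residual lies in a fixed rational lattice. By (5), its image modulo $V$ is bounded by a computable constant. Since $V$ is rational, only finitely many images are possible.

We can thus build a Büchi automaton $\mathcal B_J$ that tracks this image and checks that consecutive letters fit together. It also checks that all infinite trunk branches satisfy parity, which is an MSO property of the word. Its start state is determined by the trunk types and the residual at time $|Q|$. Every accepted word satisfies (5), because the residual stays bounded modulo $V$. The automaton depends only on the grammar, $K$ and $J$, so it can be built for every set $J$ without knowing $T$.

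**Definition 2.** A *certificate* consists of:

- a set $J$ of pools and a configuration $x=(c,r)$ at which $J$ is free;
- a trunk with root vector $c$ and seed types in $Z$, together with digits, both given up to time $|Q|$;
- a continuation of these by a finite path of $\mathcal B_J$, followed by a cycle through an accepting state.

Call each repetition of the cycle a *period*, and everything before the first period the *prefix*. Let $d(a)$ and $d^0(a)$ be the sums of the digits for $a$ in one period and in the prefix. We require the following.

- **(C1)** The seeds of one period carry finite trees of tiles whose tile counts $m(a)$ satisfy $m(a)\ge d(a)$ and $m(a)\equiv d(a)\pmod{\beta-1}$. Moreover, $m(a)=0$ whenever $d(a)=0$.
- **(C2)** The seeds of the prefix carry finite trees of tiles whose counts satisfy $m^0(a)\equiv d^0(a)\pmod{\beta-1}$ whenever $d(a)=0$.
- **(C3)** Each type of $\Sigma$ occurs in the periodic part of the trunk, in a tile with $d(a)>0$, or in the rule set of an absorbing pool in $J$.

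All holes in these trees of tiles must be filled.

Existence of a certificate is decidable. There are finitely many sets $J$, and freeness is a Presburger condition. The trunk up to time $|Q|$ is described by the multiplicities of finitely many shapes. Parikh's theorem describes the letter counts of paths and cycles in $\mathcal B_J$, and the tile counts of finite forests with given roots. All conditions therefore form one Presburger sentence.

**If $U\ne W$, a certificate exists.** Use $J$, $x$ and $T$ as above. Let $m_t(a)$ be the number of occurrences of $a$ below seeds of time at most $t$, and let $A_t(a)$ be their total weight. We show that
$$s_t(a)=m_t(a)-\sum_{t'\le t}d_{t'}(a)$$
is bounded below.

If $a$ occurs finitely often, then $s_t(a)$ is eventually constant and divisible by $\beta-1$. Suppose that $a$ occurs infinitely often. Seeds after time $t$ contribute weight $O(\beta^{-t})$, since the trunk has bounded width and the grammar is stopping. Hence
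$$\sum_{t'\le t}d_{t'}(a)\beta^{t-t'}=\lfloor\beta^tA_t(a)\rfloor+j,\qquad 0\le j=O(1).$$
The base-$\beta$ digit sum is subadditive, and that of $A_t(a)$ is at most $m_t(a)$. This proves the bound.

Take an accepting run of $\mathcal B_J$ on the word obtained from $T$. By Dickson's lemma, there is an infinite sequence of times with the same accepting state along which $s_t$ is nondecreasing and constant modulo $\beta-1$.

End the prefix at one of these times, after all seeds and digits involving tiles that occur finitely often. End the period at a much later one. It then contains a nonzero digit for every other tile, and every type that recurs in the trunk. Conditions (C1) and (C2) follow. So does (C3), since each type of $\Sigma$ recurs in the trunk, occurs in infinitely many tiles, or occurs in a replaced settled subtree.

### 4.4 Proof of Lemma 4: From a Certificate to a Forest

Given any certificate, we build a regular witness for an element of $W\setminus U$. Start with its ultimately periodic trunk, with $Y_q$ in each seed of type $q$.

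*Step 1: the periodic tiles.* Regard each unit of $d_t(a)$ as a *slot* for $a$ at time $t$. Splitting a slot into $\beta$ slots at time $t+1$ preserves its weight and adds $\beta-1$ slots. By (C1), we can split every period in the same way so that it has exactly $m(a)$ slots for $a$. Match these with the tile occurrences $\nu$ from (C1).

Choose positive integer delays $\delta(\nu)$. For every $j$, graft the copy of $\nu$ belonging to period $j$ at the time of its slot in period $j+\delta(\nu)$. Graft it onto the spine of the waiting tree in the hole that it must fill. This is possible if the delays grow fast enough from parents to children. Afterwards, no infinite spine remains below a periodic seed.

Exactly $d^0(a)+\sum_{\nu\text{ an occurrence of }a}\delta(\nu)$ slots for $a$ remain empty. We arrange that this number is congruent to $m^0(a)$ modulo $\beta-1$. If $d(a)=0$, this is (C2). Otherwise $a$ has an occurrence, and we adjust its delay, having left enough room between delays.

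*Step 2: the remaining slots.* For each $q\in Z$, add $N$ new trees $Y_q$. Choose $N$ large, divisible by $\beta-1$, and such that $N(\mathbf e_q,\operatorname{val}Y_q)\in\langle J\rangle$. Fill each empty slot by grafting its tile onto a separate new tree.

Grafting removes one infinite spine and creates one for each hole. The counts $m^0$ fill the prefix seeds and leave no holes. Hence, for every $q$, the number of surviving spines of $Y_q$ is finite and divisible by $\beta-1$.

*Step 3: the exact value.* By (5), the value is now $r+\sum_qN\operatorname{val}(Y_q)-z$ for a rational $z\in V$. Write $z=\sum_pz_p$ with rational $z_p$ in the direction spaces of the absorbing pools $p\in J$.

For each such $p=(q,R)$, choose a rational $o_p\in\operatorname{ri}P(p)$. By Lemma 2(2), add a regular accepted forest with $N'$ roots and value $N'o_p+z_p$, where $N'(\mathbf e_q,o_p)\in\langle J\rangle$. The whole forest is regular and realizes some $x'\in x+\langle J\rangle$. In particular, $x'\notin U$.

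*Step 4: acceptance.* Only the surviving spines can violate parity. Take a deep block level on which all of them have started and after which they receive no grafts. There they are the spines of disjoint trees $Y_q$, and the number of each is divisible by $\beta-1$. By (4), their total flow lies in $\mathbb D^\Delta$. On a sufficiently deeper level, their subtrees therefore have integer flow.

The other subtrees on that level form a regular accepted forest. It contains every type of $\Sigma$ infinitely often, by (C3) and Lemma 2(2). Lemma 1 merges the integer flow into this forest. We obtain a regular witness for $x'\in W$.

Thus a certificate exists exactly when $U\ne W$. In that case, enumerate regular forests until one witnesses an element of $W\setminus U$. Acceptance, recurring types and values of regular forests are all computable. ∎

### 4.5 Proof of Theorem 2

Every element of $M$ has a step into $M$. Indeed, for an integer flow $B$ from $c$, choose $m\le B$ with $\operatorname{out}(m)=c$. Then $b(B-m)$ is an integer flow from $\operatorname{in}(m)$. Consequently, if a set is closed under adding $M$, so is its set of predecessors.

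To compute $W_\Sigma$, start with $U=\emptyset$. While Lemma 4 returns an element $x$, add $x+M$ to $U$ and add predecessors until nothing changes. All sets involved are Presburger and upward closed in a well-quasi-order. Both loops therefore terminate.

A configuration is in $\mathit{Win}$ exactly when it can reach $\bigcup_\Sigma W_\Sigma$ in the unrestricted grammar. Run two searches in parallel. The first looks for such a path from $(c,r)$. The second looks for a Presburger set that contains every $W_\Sigma$, is closed under predecessors, and excludes $(c,r)$. If $(c,r)\notin\mathit{Win}$, then $\mathit{Win}$ is such a set by Lemma 3. Exactly one search succeeds. ∎

## 5 Sure Objectives and $n$ $\omega$-Regular Thresholds

**Theorem 3.** *Given $b\ge2$, MSO formulas $\Phi,\Psi_1,\dots,\Psi_n$, and a Boolean combination $\Theta$ of rational linear inequalities, it is decidable whether sentence (1) holds on the $b$-ary tree with the uniform measure.*

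**Corollary 1.** *Consider finite MDPs whose nonzero transition probabilities are powers of $1/b$, including $1$. It is decidable whether a deterministic strategy satisfies a given Boolean combination of constraints $\mathtt S(\Omega)$ and $\mathtt{Pr}_{\sim p}(\Omega)$ with $\omega$-regular objectives $\Omega$.*

The remaining difficulty is the presence of end components. A tree can split its weight arbitrarily finely inside an end component, and this lets a word automaton describe the resulting values.

**Lemma 5.** *Suppose that all rules are full and $f$ takes values in $\{0,1\}^n$. For each type $q$, one can compute a Büchi automaton for the base-$b$ expansions of a set $A_q\subseteq[0,1]^n$ with two properties.*

1. *Every element of $A_q$ is the value of an accepted tree with root type $q$.*
2. *If an accepted tree has root type $q$, and its rule set contains an end component through $q$, then its value lies in $A_q$.*

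### 5.1 Proof of Lemma 5

For each absorbing triple $\lambda$, add a childless rule $e_\lambda$ with output $0$ whose head is the type of $\lambda$. Call a rule set $S$ *admissible* if:

- it is the rule set of a finite tree with root type $q$; and
- its original rules, together with the rule sets of the triples $\lambda$ with $e_\lambda\in S$, contain an end component through $q$.

This is decidable. Let $A_q$ consist of all sums
$$\sum_{e_\lambda\in S}y(e_\lambda)\,z_\lambda,$$
where $S$ is admissible, $y$ is a flow from $\mathbf e_q$ with support $S$ and entries in $\mathbb D$, and $z_\lambda\in\operatorname{ri}P(\lambda)$.

With the products $y(e_\lambda)z_\lambda$ as variables, all conditions are linear except membership in $\mathbb D$. That set is Büchi-recognizable. Theorem 1(4) gives the automaton.

For property 2, cut the tree at its first settled nodes. The part above them is finite by König's lemma. Now apply Lemma 2(1), averaging the subtrees that have the same label.

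For property 1, let $z\in A_q$ be given by $S$, $y$ and the $z_\lambda$. Let $\tau$ be a finite tree with root type $q$ and rule set $S$. For large $j$ and much larger $k$, the vector $b^ky-b^j\operatorname{flow}(\tau)$ is a nonnegative integer flow. Applying Lemma 1 to $b^j$ copies of $\tau$ gives a finite forest with $b^k$ roots of type $q$ and flow $b^ky$.

Take $b^l$ copies of this forest, with $l$ large. By Lemma 2(2), replace the $b^l$ copies of each leaf $e_\lambda$ by accepted trees of total value $b^lz_\lambda$. Put $m=k+l$. We now have an accepted forest $F$ with $b^m$ roots of type $q$ and value $b^mz$. It contains all types of an end component through $q$.

Grow a single tree from $q$ for $m$ levels inside this end component. Let $y^0$ be the flow of these levels, and let $c^*$ count the types on level $m$. Let $y^1$ be a strictly positive integer flow from $0$ on the end component. For large $N$, the vector $B=Ny^1-b^my^0$ is nonnegative and integral, and
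$$\operatorname{out}(B)=c^*-b^m\mathbf e_q+\operatorname{in}(B)/b,\qquad u(B)=0.$$
Lemma 1 turns $F$ into an accepted forest with root vector $c^*$ and value $b^mz$. Attach it on level $m$. The resulting tree is accepted and has value $z$. ∎

### 5.2 Proof of Theorem 3

Take a parity tree automaton for each $\Psi_i$, reading $\bar X$ and a marked branch. Annotate each node with the states from which these automata accept the unmarked subtrees of its children. Correctness of the annotation is MSO-definable. On a correctly annotated tree, $\Psi_i(\bar X,\pi)$ is an $\omega$-regular property of the letters and directions along $\pi$.

Form the product of deterministic parity word automata for these properties with a parity tree automaton for $\Phi$ and the annotation. This is a grammar with only full rules. Take its priorities from the tree automaton. Let $f(E)_i$ indicate whether the $i$-th word automaton accepts when exactly the types in $E$ recur. Sentence (1) says that some accepted tree from the initial type $q_0$ has its value in $\Theta$.

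Build a new grammar with types $(q,R)$, where $R$ is a set of rules and the priority is that of $q$.

- If $R$ contains an end component through $q$, then $(q,R)$ starts the automaton for $A_q$. A transition reading the digit vector $d$ becomes a rule with one child and output $d/b$. The Büchi condition supplies the priorities of the automaton's states.
- Otherwise, $(q,R)$ may use any rule of $R$ with head $q$, and give each child any subset of $R$.

This grammar is stopping. In an end component, $R$ would be constant, and the component would project to an end component in $R$. But then its types would have only one-child rules.

The accepted trees from the types $(q_0,R)$ have exactly the same values as the original accepted trees from $q_0$. One inclusion is Lemma 5(1). For the other, annotate each node with the rule set of its subtree and apply Lemma 5(2).

Finally, turn a Büchi automaton for $\Theta\cap[0,1]^n$ into one-child rules with negated outputs. Give it a second root. For each $R$, ask whether this root and $(q_0,R)$ carry an accepted forest of value $0$. Theorem 2 decides this. ∎

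### 5.3 Proof of Corollary 1

After a product with deterministic automata, every objective depends only on the set of states visited infinitely often. By Kraft's equality, each distribution is generated by a finite complete $b$-ary tree whose leaves correspond bijectively to the successor states.

We encode a deterministic strategy by concatenating these finite trees. At the root of each, record the current state, the set of states visited during the following probability-one steps, and the next action with several successors. If the strategy takes only probability-one steps from there on, mark the whole subtree with the set of states that it visits infinitely often.

There are finitely many possible records, and their feasibility is a graph property. The valid encodings therefore form an MSO-definable set, and each comes from a deterministic strategy. The encoding preserves both the possible sets of recurring states and their probabilities. Sure constraints and their negations are MSO properties of the encoding. Put the specification in disjunctive normal form and apply Theorem 3 to each disjunct. ∎

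## 6 Sure Termination and Biased Coins

Let $\mathcal D$ be a set of finite distributions with positive rational probabilities. An MDP is *over $\mathcal D$* if every action at a non-sink state uses a member of $\mathcal D$, with distinct successors for distinct outcomes.

**Theorem 4.** *Suppose there is no integer $b\ge2$ such that all probabilities in $\mathcal D$ are powers of $1/b$. Then there is an MDP over $\mathcal D$, with set of sinks $F$ and targets $F_1,\dots,F_6\subseteq F$, for which it is undecidable, given $\mathbf p\in\mathbb Q^6$, whether a deterministic strategy satisfies*
$$\mathtt S(\lozenge F)\wedge\bigwedge_{i=1}^6\mathtt{Pr}_{\ge p_i}(\lozenge F_i).$$

The sure objective is the parity objective with priority $0$ on sinks and $1$ elsewhere. So this is the non-strict problem of [1] for deterministic strategies.

A single biased rational coin satisfies the hypothesis. Strategies in an MDP over this coin are labellings of the binary tree. Hence (1) is undecidable when $\mu$ is the measure of such a coin.

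Call a finite sequence in $\mathbb N^2$ a *chain* if it is strictly increasing in the product order.

**Lemma 6.** *Under the hypothesis of Theorem 4, there are $X,Y\in(0,1)$, each a product of probabilities from $\mathcal D$, such that every chain is determined by the sum of $X^iY^k$ over its points $(i,k)$.*

### 6.1 Proof of Lemma 6

The probabilities generate a subgroup of the free abelian group $\mathbb Q_{>0}$. Suppose it were generated by one fraction $a/b<1$ in lowest terms. A nontrivial distribution would give $\sum_j(a/b)^{k_j}=1$ with all $k_j\ge1$, forcing $a=1$. This is excluded, so there are multiplicatively independent probabilities $\alpha_1,\alpha_2$.

For the usual and the $p$-adic absolute values, consider the linear forms $(i,k)\mapsto\log|\alpha_1^i\alpha_2^k|$. Finitely many are nonzero. They span the dual of $\mathbb R^2$, and they sum to zero by the product formula. Choose a positive integer vector $d$ on which no nonzero form vanishes.

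Two independent forms have the same sign at $d$. Otherwise the positive forms would be proportional, as would the negative ones, and the product formula would make all of them proportional. Let $|\cdot|_1$ and $|\cdot|_2$ be the two absolute values.

Give $X$ and $Y$ the exponent vectors $N'(Nd+\mathbf e_1)$ and $N'(Nd+\mathbf e_2)$. For large $N$, and then large $N'$:

- the four numbers $|X|_j,|Y|_j$ are all at most $1/3$ or all at least $3$;
- if $i,k\in\mathbb Z$ and both $|X^iY^k|_j$ lie in $[1/3,3]$, then $i=k=0$.

In the sum of a nonempty chain, the same term, either the first or the last, dominates for both absolute values. The absolute value of the sum is between $1/2$ and $3/2$ times that of this term. Two chains with equal sums therefore have the same dominant point. Remove it and use induction. ∎

### 6.2 Proof of Theorem 4

Fix a two-counter machine with undecidable halting problem [25] and control states $0,\dots,H-1$, where $H\ge2$. Encode state $s$ with counters $i,j$ as $s+H2^i3^j$. Increments, decrements and zero tests become finitely many transitions
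$$mk+r\ \mapsto\ m'k+r'\qquad(k\in\mathbb N),$$
with $m,m'\ge0$ and $r,r'\ge1$. Add transitions sending halting configurations to $1$, and $1$ to itself. It is undecidable whether a given $n_0\ge1$ reaches $1$.

A word over $\{x,y\}$ describes a walk in $\mathbb N^2$, where $x$ adds $(1,0)$ and $y$ adds $(0,1)$. A mark $[j]$ after a letter records the current point in channel $j$. Consider three regular languages, with unions ranging over the transitions:
$$\begin{aligned}
\mathcal L_0&=x^+[3][1]\ \big(y^+[2]\,x^+[1]\big)^*\ y^+[2]\,x[1],\\
\mathcal L_1&=x^+[1]\ \Big(\bigcup\,(y^mx^{m'})^*y^rx^{r'}[1]\Big)^*,\\
\mathcal L_2&=\Big(\bigcup\,(x^my^{m'})^*x^ry^{r'}[2]\Big)^*.
\end{aligned}$$
Each word records a chain in each channel. A word of $\mathcal L_0$ has block lengths $n_0,n_1,\dots,n_{2t}=1$ and records $(n_0,0)$ in channel 3.

Its chain in channel 2 is that of a word in $\mathcal L_2$ exactly when $n_0\mapsto n_1$, $n_2\mapsto n_3$, and so on. Its chain in channel 1 is that of a word in $\mathcal L_1$ exactly when the other steps are valid.

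We now build the MDP. Fix two outcomes $1,2$ of a distribution in $\mathcal D$. The MDP first samples it three times. The results $112$, $121$ and $211$ have the same probability $\gamma$. They start trimmed finite automata for the three languages, whose transitions are chosen by the strategy.

A letter $x$ or $y$ is a fixed sequence of samples that continues with probability $X$ or $Y$, respectively. In an accepting state the strategy may stop. Stopping, failing to continue, and the unused initial results all lead to separate copies of a terminal gadget.

The gadget samples twice and ends in a sink. The results $12$ and $21$ have the same probability $\theta$. For $j=1,2,3$, the target $F_j$ normally contains exactly one of these two sinks. If the gadget was entered during a letter marked $[j]$, then $F_j$ contains both sinks in the automaton for $\mathcal L_0$, and neither in the other automata. It contains no other sinks.

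Surely terminating deterministic strategies produce exactly the triples of words from the three languages. Let $\sigma_j$ be the sum of the chain in channel $j$ for the word in $\mathcal L_0$. For $j=1,2$, let $\sigma'_j$ be the corresponding sum for the word in $\mathcal L_j$, and put $\sigma'_3=0$. Then
$$\Pr(\lozenge F_j)=\theta+\theta\gamma c_j(\sigma_j-\sigma'_j),\qquad c_1=c_3=\frac{1-X}X,\quad c_2=\frac{1-Y}Y.$$
Put $p_1=p_2=\theta$ and $p_3=\theta+\theta\gamma c_3X^{n_0}$. Put $F_{j+3}=F\setminus F_j$ and $p_{j+3}=1-p_j$, which forces equality in all thresholds. By Lemma 6, the specification is achievable exactly when $n_0$ reaches $1$. ∎

## 7 Conclusion and Future Work

For MDPs over a set of rational distributions, deterministic achievability of Boolean combinations of sure and threshold $\omega$-regular objectives is decidable exactly when all probabilities are powers of $1/b$ for one integer $b$. The positive result holds more generally for MSO on the $b$-ary tree with top-level linear constraints on the uniform measure.

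Our procedure relies on well-quasi-orders and a search for invariants, and its complexity remains open. It would also be useful to know how far probability constraints can be nested before the undecidability of [15] applies. Finally, Theorem 4 uses exact equalities, so it does not settle the case of biased coins with only strict thresholds.
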